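# Timely Multi-Process Estimation with Signal-Dependent Sampling: The Logarithmic Cost of Sharing an Exponential Server

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single sensor tracks $K$ independent Ornstein-Uhlenbeck processes, drawn from a fixed number of classes, under a total sampling frequency constraint $f_{\max}$. Its samples pass through a non-preemptive exponential server of rate $\mu$ and an erasure channel with immediate feedback. The sensor sees the processes and may use any causal sampling and scheduling policy. The receiver extrapolates the latest sample of each process. Let $\rho=\min\{1,f_{\max}/\mu\}$. When $\mu$ and the class sizes are proportional to $K$ and $\rho$ is bounded away from zero, we show that the minimum long-term average sum mean square error (MSE) is
$$J_0+\Gamma\log\min\{K,(1-\rho)^{-2}\}+o(\log K).$$
Here $J_0$, of order $K$, is the sum MSE of ideal threshold samplers that never contend, and $\Gamma$ is an explicit weighted harmonic mean over the classes. We construct a policy that attains this value.

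## I. Introduction

We ask how well many random processes can be tracked through one channel when the sensor can see their values. The sensor would like to sample a process exactly when its estimation error becomes large. Several errors may become large together, however, and the server handles one sample at a time. We determine what this conflict costs.

For one process, threshold sampling is optimal for the Wiener process with random delays [3], for the Ornstein-Uhlenbeck (OU) process with random delays [4], and under rate constraints [5]. For several processes, signal-independent sampling reduces the MSE to a function of the age of information, for which [6] studies maximum-age-first (MAF) scheduling. Serving the largest error first is a classical protocol in networked control [7]. Index policies based on Whittle's relaxation [10] are derived for random walks in [8] and for Gauss-Markov processes with random delays in [9]. General accuracy results for this relaxation, such as [11], [12], concern finite-state arms and a number of servers proportional to the number of arms. To our knowledge, the order of its error was not known for diffusions sharing one server.

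Our starting point is the work of Banawan, Arafa and Seddik [1]. They optimize stationary, signal-independent waiting policies for $K$ OU processes under MAF scheduling, erasures and a total sampling constraint. Their follow-up [2] leaves signal-dependent policies open.

A second closely related line of work concerns Brownian particles in which the farthest particle is reset to the origin. The hydrodynamic limit is studied in [13]. Using a formal linearization with an assumed cutoff, supported by simulations, [14] predicts that the radius of a cloud of $K$ such particles has variance of order $(\log K)/K$; see also [15]. The linearization we use, and the $1/f$ spectrum behind the logarithm, appear heuristically in those two papers. They treat identical particles under one fixed rule.

In this paper, we keep the channel and the estimator of [1] and optimize over all causal policies. For finitely many classes, in the scaling stated in the abstract, we obtain the minimum sum MSE up to an additive $o(\log K)$. The cost of sharing changes order as the sampling budget approaches the service rate:

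1. It is bounded in $K$ when $f_{\max}/\mu$ stays below a constant less than $1$.
2. It is $(2a\Gamma+o(1))\log K$ when $1-f_{\max}/\mu=K^{-a}$ with $0<a<1/2$.
3. It is $(\Gamma+o(1))\log K$ when $f_{\max}/\mu\ge1-K^{-1/2}$.

## II. System Model

The processes satisfy
$$dX^{[k]}_t=-\theta_kX^{[k]}_t\,dt+\sigma_k\,dW^{[k]}_t,\qquad \theta_k,\sigma_k>0,$$
with independent Wiener processes $W^{[k]}$. They form $M$ classes, and the $K_m$ processes of class $m$ have parameters $(\theta_m,\sigma_m)$. A class quantity with subscript $k$ refers to the class of process $k$. The receiver knows the initial values.

The sensor observes all processes continuously. Whenever the server is idle, it may sample one of them. Service is non-preemptive, with i.i.d. $\exp(\mu)$ durations. A served sample is erased with probability $\epsilon<1$, independently, and the sensor learns the outcome at once. If $S$ is the time stamp of the latest delivered sample of process $k$, the receiver uses
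$$\hat X^{[k]}_t=X^{[k]}_Se^{-\theta_k(t-S)}.$$
As in [9], this estimator is part of the model. The receiver draws no inference from silence or from the schedule.

A policy chooses the sampling times and the sampled processes causally, possibly at random. It is *feasible* if $\limsup_T\frac1T\mathbb E[\text{number of samples in }[0,T]]\le f_{\max}$. We seek the infimum $J^*$, over feasible policies, of
$$J=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\sum_{k=1}^K\big(X^{[k]}_t-\hat X^{[k]}_t\big)^2dt .$$

We realize the channel by a Poisson process of *ticks* of rate $\mu$, each independently marked *good* with probability $1-\epsilon$. A sample finishes service at the next tick, and it is delivered if that tick is good. Ticks during idle periods can be simulated by the sensor. In the analysis, the filtration $\mathcal F_t$ also contains the mark of the first tick after $t$. The sensor does not see this mark.

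## III. Threshold Benchmark: Problem Re-Formulation

The long-run delivery rate of a feasible policy is at most
$$R=(1-\epsilon)\rho\mu,\qquad \rho=\min\{1,f_{\max}/\mu\}.$$
We first spend this rate as if there were no delay and no contention. This is Whittle's relaxation, and its one-process solution is a threshold rule as in [4], [5], [9].

Omitting the class index, let $\mathcal L=\frac{\sigma^2}2\partial_z^2-\theta z\partial_z$ and
$$T(b)=\frac2{\sigma^2}\int_0^b\!\!\int_0^ze^{\theta(z^2-u^2)/\sigma^2}du\,dz,\qquad C(b)=\frac{\sigma^2T(b)-b^2}{2\theta}.$$
Then $\mathcal LT=1$ and $\mathcal LC=z^2$. Thus $T(b)$ and $C(b)$ are the mean time and the mean integrated squared error until an error started at $0$ reaches $\pm b$. The function
$$g(b)=\frac{C'(b)}{T'(b)}=\frac{\int_0^bu^2e^{-\theta u^2/\sigma^2}du}{\int_0^be^{-\theta u^2/\sigma^2}du}<b^2$$
increases strictly to $\sigma^2/2\theta$.

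Put $V(z)=g(b)T(z)-C(z)$ on $[0,b]$. Since $V'(z)=T'(z)(g(b)-g(z))$, the function $V$ increases strictly and $V'(b)=0$. Its end value $\lambda(b)=V(b)$ has derivative $g'(b)T(b)>0$. This value vanishes as $b\to0$. It is unbounded, because $V(z)\to z^2/2\theta$ as $b\to\infty$.

Hence there are unique $\lambda>0$ and thresholds $b_m$ with
$$\lambda_m(b_m)=\lambda,\qquad \sum_mR_m=R,\qquad R_m\triangleq K_m/T_m(b_m).$$
Write $g_m=g_m(b_m)$ and define
$$J_0=\sum_mR_mC_m(b_m),\qquad \kappa_m=b_m^2-g_m,\qquad \Gamma=\frac1\pi\cdot\frac{\sum_mR_m}{\sum_mR_m/\kappa_m}.\tag{1}$$
Extend $V_m$ to an even function equal to $\lambda$ for $|z|\ge b_m$.

Let $Z_k$ be the error process $k$ would have if its successful samples were delivered at the instants they are taken. It is an OU process that jumps to $0$ at those instants, which we call *resets*. Resets only decrease $|Z_k|$, so by Itô's formula every moment of $Z_k$ is bounded uniformly over times and policies. Let $N_T$ count all resets in $[0,T]$.

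**Lemma 1.** *Let $\tilde J_T=\frac1T\mathbb E\int_0^T\sum_kZ_k^2\,dt$. Every feasible policy satisfies*
$$0\le J-\limsup_T\tilde J_T\le\frac1\mu\sum_k\sigma_k^2,\tag{2}$$
*and, as $T\to\infty$,*
$$\begin{aligned}\tilde J_T-J_0={}&\frac1T\mathbb E\int_0^T\sum_k(Z_k^2-g_k)1\{|Z_k|>b_k\}\,dt\\&+\frac1T\mathbb E\sum_{\rm resets}\big(\lambda-V_k(Z_k(t-))\big)+\lambda\Big(R-\frac{\mathbb EN_T}T\Big)+o(1).\end{aligned}\tag{3}$$
*In particular, $J^*\ge J_0$.*

**Proof:** The true error differs from $Z_k$ only while a successful sample, taken at some time $S$, is in service. The difference is then $Z_k(S-)e^{-\theta_k(t-S)}$. Given the past and the service time, $Z_k(t)$ has mean zero, so the cross term vanishes. The added cost is therefore nonnegative, with conditional mean at most $Z_k(S-)^2/\mu$. Itô's formula for $Z_k^2$ gives $\mathbb E\sum_{S\le T}Z_k(S-)^2\le\sigma_k^2T$. This proves (2).

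The function $V_k$ is bounded, $C^1$ and piecewise $C^2$, and
$$\mathcal LV_k+z^2-g_k=(z^2-g_k)1\{|z|>b_k\}.$$
Apply Itô's formula to $\sum_kV_k(Z_k)$ and use $J_0=\sum_mK_mg_m-\lambda R$ to get (3). ∎

**Remark 1.** The three terms in (3) charge for sampling *late*, for sampling *early*, and for leaving budget *unused*. When $\rho=1$, every unused good tick costs $\lambda$. A good policy must then keep the server almost always busy, and it has to absorb randomness by moving its thresholds.

## IV. Optimal Scheduling and Minimum Sum MSE Characterization

**Theorem 1.** *Fix $M$, the class parameters and $\epsilon$. Let $K\to\infty$ while $K_m/K$, $\mu/K$ and $\rho$ stay in a compact subset of $(0,\infty)$. Put $n=\min\{K,(1-\rho)^{-2}\}$, with $n=K$ if $\rho=1$. Then*
$$J^*=J_0+\Gamma\log n+o(\log K).$$
*The policy of Section IV-C is feasible for large $K$ and satisfies*
$$J\le J_0+\Gamma\log n+O\big((\log K)^{17/18}\big).$$

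Sections IV-A to IV-D contain the proof.

### A. Change of scale

Put $\Lambda=\log K$. The constants $c,C$, and those implicit in $\lesssim$, depend on neither $K$ nor time. Under our assumptions, $\lambda$, $b_m$ and $\kappa_m$ are bounded above and away from zero, and the right side of (2) is $O(1)$.

We multiply time by $K$ and set $U_k(t)=\sqrt K\,|Z_k(t/K)|/\sigma_k$. Between resets, $U_k$ is reflected at $0$ and satisfies
$$dU_k=-\vartheta_kU_k\,dt+dB_k,\qquad\vartheta_k=\theta_k/K,$$
with independent Wiener processes $B_k$. The threshold becomes $L_m=\sqrt Kb_m/\sigma_m$, so $\vartheta_mL_m^2\lesssim1$. Write $y_k=U_k-L_k$ and $d_k=-y_k$. At a reset, $x$ denotes the value of $y_k$ just before it.

Let
$$r_m=R_m/K,\qquad r=\sum_mr_m,\qquad \bar r=r/\rho,\qquad A=\sum_mr_m/\kappa_m .$$
Good ticks have rate $\bar r$, and $\Gamma=r/(\pi A)$. Since $\sigma^2V''(b-)=-2\kappa$, the terms of (3) take the following form.

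- A process with $y>0$ pays at rate $\kappa+O(y/\sqrt K+y^2/K)$. This rate is at least $\max\{\kappa,cU^2/K\}$.
- A reset at $x<0$ pays $\kappa x^2(1+O(|x|/\sqrt K))$. This amount increases with $|x|$ and is at least $cx^2$.
- The last term is $K\lambda(r-\text{reset rate})$.

The horizon $T$ is always taken sufficiently large, depending on $K$ and the policy. We write $\bar{\mathbb E}$ for expectation averaged over $[0,T]$. For a quantity $Q$ attached to resets, $\langle Q\rangle=\frac1T\mathbb E\sum_{\rm resets}Q$, and $\langle Q\rangle_m$ restricts the sum to class $m$. Finally,
$$\varphi_t(d)=(2\pi t)^{-1/2}e^{-d^2/2t},\qquad f_t(d)=(d/t)\varphi_t(d)$$
are the Gaussian kernel and the Brownian first-passage density.

### B. Converse

Fix $\delta>0$. If $\log n<\delta\Lambda$, then $J^*\ge J_0\ge J_0+\Gamma\log n-C\delta\Lambda$. We may therefore assume $\log n\ge\delta\Lambda$ and consider a feasible policy with $J-J_0\lesssim\Lambda$. In this subsection,
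$$h=\Lambda^2,\qquad\tau=n/\Lambda^2,$$
and $\tilde x$ is $x$ clipped to $[-h,h]$. We will show that a local average of the reset positions contains a Gaussian term that the policy cannot cancel.

**Step 1: a priori bounds.** Itô's formula for $(y_k^+)^2$ and the inward drift give
$$\langle(x^+)^2\rangle_m\le\bar{\mathbb E}\,\#\{k\text{ in class }m:y_k>0\}.$$
Together with (3), this yields
$$\sum_m\kappa_m\langle\tilde x^2\rangle_m\le(1+o(1))(J-J_0+1),\tag{4}$$
$$\langle x^2\rangle+\bar{\mathbb E}\sum_k(1+U_k^2/K)1\{y_k>0\}\lesssim\Lambda,\qquad\langle1\rangle\ge r-C\Lambda/K.\tag{5}$$
In particular, $\langle|x|\rangle\lesssim\sqrt\Lambda$.

Call a process *overdue* if it has reached $L$ since its last reset. At each reset with $x<0$, let a *ghost* continue the path without the reset until it reaches $L$.

For $1\le a\le L$, let $\Psi$ be the $C^1$ function that vanishes with its derivative on $[0,L-a]$, solves $\frac12\Psi''-\vartheta u\Psi'=1$ on $[L-a,L]$, and is affine above $L$. Then $0\le\Psi'\lesssim a$. By Itô's formula, a ghost spends expected time $\Psi(L)-\Psi(L+x)\lesssim a|x|$ in $[L-a,L]$. For an overdue period, the corresponding expected time is at most $Ca\,\mathbb E[x^++\int\vartheta U1\{y>0\}dt]$. Using (5),
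$$\bar{\mathbb E}\,\#\{\text{ghosts and overdue processes with }-a\le y\le0\}\lesssim a\sqrt\Lambda.\tag{6}$$
This extends trivially to $a>L$.

For $a=L_m$ we have $\Psi(L_m)=K_m/r_m$, and Itô's formula over $[0,T]$ gives $\langle\Psi(L_m+x)\rangle_m\le K_m$. Hence
$$\langle1\rangle_m\le r_m+O(\sqrt{\Lambda/K}).\tag{7}$$

**Step 2: a random window.** Choose a time uniformly in $[0,T-\tau]$, rename it $0$, and consider the window $[0,\tau]$. Let $\mathcal G$ contain the chosen time and the information $\mathcal F$ at that time. For $\phi,Q\ge0$,
$$\mathbb E\sum_{\text{resets in the window}}\phi(t)Q\le(1+o(1))\langle Q\rangle\int_0^\tau\phi .$$
Likewise, the occupation bounds in (5) and (6) hold at each fixed time of the window.

Let $t_k$ be the first reset time of process $k$ in the window, and let $x_k$ be its position. Let $U_k^\circ$ be the path started at $U_k(0)$, driven by the same $W^{[k]}$, and never reset. Let $t_k^\circ$ be the first time $U_k^\circ\ge L_k$. Both times are capped at $\tau$. Given $\mathcal G$, the times $t_k^\circ$ are independent of each other and of the ticks.

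Take a smooth probability density $\gamma$ supported in $[\tau-h^2,\tau]$, with $|\gamma^{(i)}|\lesssim h^{-2-2i}$ for $i\le2$. Set $\ell(t)=(\tau-t+h^2)^{1/2}$ and
$$j(t)=\int_t^\tau\gamma(s)\varphi_{s-t}(0)ds,\qquad
\psi(t,y)=\begin{cases}\int_t^\tau\gamma(s)\varphi_{s-t}(y)ds,&y\le0,\\ j(t)+\gamma(t)h\tanh(y/h),&y>0.\end{cases}$$
Then $\psi$ is $C^1$ in $y$, $\psi_y(t,0)=\gamma(t)$, and $\psi_t+\frac12\psi_{yy}=0$ for $y<0$. Gaussian kernel bounds give
$$|\psi|+\ell|\psi_y|+\ell^2(|\psi_t|+|\psi_{yy}|)\lesssim\ell^{-1}e^{-c(y^-)^2/\ell^2}.\tag{8}$$
Also $\int j\lesssim\sqrt\tau$, and
$$\int_0^\tau j^2=\frac1{2\pi}\log\frac\tau{h^2}+O(1)=\frac{1+o(1)}{2\pi}\log n.\tag{9}$$

**Step 3: comparison with the free paths.** We claim that the following sums tend to $0$ in $L^1$:
$$\sum_k\big[j(t_k)+\gamma(t_k)\tilde x_k-j(t_k^\circ)\big],\quad\sum_k\big[j^2(t_k)-j^2(t_k^\circ)\big],\quad\sum_k\frac{\gamma(t_k)-\gamma(t_k^\circ)}{\kappa_k}.\tag{10}$$

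Apply Itô's formula to $\psi(t,U_k^\circ-L_k)$ between $t_k$ and $t_k^\circ$, in whichever order they occur. Its value at $t_k^\circ$ is $j(t_k^\circ)$. On this interval the path is either overdue or a ghost. Sum over $k$, and use (5), (6), (8) and $\ell\lesssim\sqrt K$.

- The drift on $\{y>0\}$ has expected absolute integral $\lesssim\Lambda\int\ell^{-3}\lesssim\Lambda/h$.
- On $\{y<0\}$ only the drift $-\vartheta U^\circ\psi_y$ remains. It contributes $\lesssim\sqrt{\Lambda/K}\int\ell^{-1}\lesssim\sqrt{\Lambda\tau/K}$.
- The martingale has variance $\lesssim\sqrt\Lambda\int\ell^{-3}\lesssim\sqrt\Lambda/h$.
- Reflection at $0$ contributes at most $K^Ce^{-c\Lambda^2}$.
- Since $|\psi(t,x)-j(t)-\gamma(t)\tilde x|\lesssim x^2\ell^{-3}$, linearizing at $t_k$ costs $\lesssim\Lambda/h$.

All these terms vanish, which proves the first claim.

For the other two, use the test functions $j^2(t)e^{-(y^-)^2/\ell^2}$ and $\gamma(t)e^{-(y^-)^2/\ell^2}$. They satisfy (8) with $\ell^{-2}$ in place of $\ell^{-1}$. The whole drift, and the error of replacing $x_k$ by $0$, then contribute $\lesssim\sqrt\Lambda\int\ell^{-3}\to0$. The martingale and reflection terms vanish as before.

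**Step 4: the Gaussian term.** With probability tending to one, no process is reset twice in the window. Indeed, a process restarted at $0$ reaches $L/2$ within time $\tau$ with probability at most $Ce^{-c\Lambda^2}$. By (5), the expected number of resets below $L/2$ is $\lesssim\tau\Lambda/K\to0$.

Match each reset with the good tick that delivers its sample. The intervals between matched points are disjoint. Moving all resets to their ticks therefore changes $\sum j$ by at most the total variation of $j1_{[0,\tau]}$, which is $O(1/h)$. Unmatched good ticks have rate at most $\bar r(1-\rho)+C\Lambda/K\lesssim n^{-1/2}$, so their expected contribution is $\lesssim\sqrt{\tau/n}\to0$. The same holds for $j^2$. By (10),
$$X\triangleq\sum_{\rm resets}\gamma(t)\tilde x=\sum_kj(t_k^\circ)-\sum_{\text{good ticks}}j(t)+o_P(1),\tag{11}$$
$$\sum_kj^2(t_k^\circ)=\bar r\int j^2+o_P(1).$$

The conditional variance of the last sum is at most $Ch^{-2}$ times its conditional mean. Chebyshev's inequality gives
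$$\sum_k\mathbb E[j^2(t_k^\circ)\mid\mathcal G]=(1+o_P(1))\,\bar r\int j^2 .$$
Itô's formula for $\psi$ on $[0,t_k^\circ]$ gives
$$\mathbb E[j(t_k^\circ)\mid\mathcal G]\lesssim\tau^{-1/2}+K^{-1/2}\int\ell^{-2}\lesssim\tau^{-1/2}.$$
Moreover, $\mathbb E\sum_kj(t_k^\circ)\lesssim\sqrt\tau$ by (10). Thus $\sum_k\mathbb E[j(t_k^\circ)\mid\mathcal G]^2=O_P(1)$.

The two sums on the right of (11) are conditionally independent, and each has conditional variance $(1+o_P(1))\bar r\int j^2$. Their summands are $O(1/h)$, including the one whose mark is known to $\mathcal G$. By the Berry-Esseen theorem and (9), their difference is asymptotically Gaussian given $\mathcal G$. Its mean is $\mathcal G$-measurable and its variance is $(1+o_P(1))(\bar r/\pi)\log n$.

**Step 5: conclusion.** Put
$$Y=\sum_{\rm resets}\gamma(t)/\kappa,\qquad\bar Y=\sum_k\mathbb E[\gamma(t_k^\circ)\mid\mathcal G]/\kappa_k .$$
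By (7) and (10), $\mathbb E\bar Y\le A+o(1)$. The sum $\sum_k\gamma(t_k^\circ)/\kappa_k$ has conditional variance $\lesssim\bar Y/h^2$, so $Y=\bar Y+o_P(1)$. By Cauchy-Schwarz, $X^2\le Y\sum_{\rm resets}\gamma\kappa\tilde x^2$.

Fix $B,\delta'>0$ and let $\mathsf N$ be standard normal. Shifting a centered Gaussian can only increase the mean of its truncated square. Using (4), $\bar r\ge r$, and Jensen's inequality for $1/(\bar Y+\delta')$,
$$\frac{J-J_0}{\log n}\ge\mathbb E\,\frac{\min\{X^2/\log n,B\}}{Y+\delta'}-o(1)\ge\frac{\mathbb E\min\{r\mathsf N^2/\pi,B\}}{A+\delta'}-o(1).$$
Let $B\to\infty$ and $\delta'\to0$, and then $\delta\to0$. This proves the lower bound. ∎

### C. The policy

From now on $h=\Lambda^{2/3}$. The policy samples the largest error within a class, and it chooses the class with probabilities that respond to the observed noise.

Call process $k$ *regular* if $d_k\ge h$ and at most $C_0d_k^2$ processes $l$ of its class have $d_l\le d_k$. The constant $C_0$ is fixed in the proof of Lemma 4. In each class,
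$$\#\{\text{regular }k:d_k\le d\}\le C_0d^2.\tag{12}$$
Let $\tilde N_m$ be the counting process of class-$m$ resets minus its compensator. Define
$$\xi_m(t)=\int_0^te^{-(t-u)/K}\Big[\sum_{\substack{k\text{ in class }m\\ \text{regular}}}f_{t-u}(d_k(u))\,dB_k(u)-\varphi_{t-u}(h)\,d\tilde N_m(u)\Big],$$
and $\xi=\sum_m\xi_m$.

With $q=q(s)=\sqrt{2(s+1/K)}$, the two kernels have Laplace transforms $e^{-qd}$ and $e^{-qh}/q$. For a causal filter with transfer function $H(s)$ of polynomial growth, $H\xi_m$ denotes the same integral with both transforms multiplied by $H$. Set
$$H_1=\frac1{1+\Lambda^6s},\qquad H_2=\frac{1\{n<K\}}{1+n\Lambda^6s},\qquad\alpha_m=\frac{r_m}{\kappa_mA},$$
$$\beta_m^\circ=q\big[H_1\xi_m-\alpha_m(H_1-H_2)\xi\big].\tag{13}$$
The first term cancels the fluctuation of class $m$. The second gives that class a share $\alpha_m$ of the total fluctuation. The sum $\sum_m\beta_m^\circ=qH_2\xi$ is absorbed by idle time.

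Let $\beta_m=\beta_m^\circ-K^{-2}$ when $\max_l|\beta_l^\circ|\le1/\Lambda$ and $\sum_l\beta_l^\circ\le\bar r-r$. Otherwise let $\beta_m=-K^{-2}$.

> **Policy.** At each tick, select class $m$ with probability $(r_m+\beta_m)/\bar r$ and sample its process with the largest absolute error. With the remaining probability, wait for the next tick.

At a tick, the sensor knows the outcomes of all earlier samples, so it can compute $\beta_m$. The policy is thus well defined tick by tick. Resets of class $m$ have intensity $r_m+\beta_m$.

### D. Achievability

Write $Q=O_*(a)$ if $\|Q\|_{L^p}\le C_pa$ for every $p<\infty$, uniformly in time. We use Freedman's inequality in the form of [16]: a martingale started at zero, with jumps at most $b$ and predictable variation at most $\mathsf v$, exceeds $u$ with probability at most $\exp(-u^2/2(\mathsf v+bu))$. At a fixed time, each stochastic convolution below is the terminal value of a martingale.

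**Lemma 2.** *With $q=q(i\omega)$, let*
$$\mathcal N(H)^2=\int_{\mathbb R}|H(i\omega)|^2|q|^{-2}e^{-h|q|}d\omega.$$
*Then $\mathbb P(|H\xi_m(t)|>u\,\mathcal N(H))\le Ce^{-cu}$.*

**Proof:** For a kernel $a(t,d)$ that decays in $d$, integration by parts and (12) give
$$\sum_{\rm regular}a(t,d_k)^2\le C_0\int_h^\infty\big(u\,a(t,u)^2+u^3a_u(t,u)^2\big)du .$$
Integrate in $t$, and use Plancherel's theorem and $\operatorname{Re}q\ge|q|/\sqrt2$. The Brownian part has predictable variation $\lesssim\mathcal N(H)^2$, and so does the jump part. Fourier inversion and Cauchy-Schwarz bound the jumps by $C\mathcal N(H)/h$. Apply Freedman's inequality. ∎

Direct integration gives
$$\begin{gathered}\mathcal N(1)\lesssim\sqrt\Lambda,\qquad\mathcal N(1-H_1)\lesssim\sqrt{\log\Lambda},\qquad\mathcal N\big(1/(q\sqrt K)\big)\lesssim1,\\ \mathcal N(qH_1)\lesssim\Lambda^{-3},\qquad\mathcal N(qH_2)\lesssim(1-\rho)\Lambda^{-3}.\end{gathered}\tag{14}$$
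The exceptional case in the definition of $\beta_m$ therefore has probability at most $Ce^{-c\Lambda^2}$. Since $\mathbb E\beta_m^\circ=0$, for large $K$ we get
$$|\beta_m|\le2/\Lambda,\qquad\beta_m-\beta_m^\circ=O_*(K^{-2}),\qquad-2K^{-2}\le\mathbb E\beta_m\le0.\tag{15}$$
So the policy is feasible, and the last term of (3) is $O(1/K)$.

We now fix a class and drop its index, except on $r_m$, $K_m$, $\alpha_m$ and $\xi_m$. Functions of position are written in the coordinate $y\ge-L$, with $z=L+y$ and $d=-y$. Let $\mathcal A=\frac12\partial_y^2+\vartheta z\partial_y$, and let $\|\cdot\|$ be the $L^2(dy)$ norm.

Let $\zeta$ have a smooth even density $\nu$ supported in $[-1,1]$, and put $\Theta(u,z)=\mathbb P(|u+\zeta|>z)$. Define $v$ on $[-L,0]$, with zero initial and boundary values, by the linear equation
$$dv=(\mathcal Av-\beta^\circ)\,dt+\sum_{\rm regular}\Theta_u(U_k,z)\,dB_k-1_{\{y<-h\}}\,d\tilde N .\tag{16}$$
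The quantity $\eta(t)=-v_y(t,0-)/(2r_m)$ will approximate the position of the largest error.

**Lemma 3.** *The following estimates hold.*

1. *$v(t,-d)=O_*((1+d)\sqrt\Lambda)$, uniformly in $d$.*
2. *$r_m\eta=\alpha_m(H_1-H_2)\xi+O_*(\sqrt{\log\Lambda})$. In particular, $\eta=O_*(\sqrt\Lambda)$.*
3. *$\sup_{-h/2\le y<0}|v_{yy}|=O_*(\sqrt\Lambda/h)$ and $\dot\eta=O_*(\sqrt\Lambda/h^2)$.*

**Proof:** Conjugation by $e^{\vartheta z^2/2}$ turns $\mathcal A$ into $\frac12\partial^2-\frac12(\vartheta+\vartheta^2z^2)$. On $[0,L]$, the conjugating factor is bounded and the killing rate lies in $[\vartheta/2,C/K]$. Comparing with the heat kernel on a half-line, the Dirichlet kernel from a source at depth $d'$ to depth $d$ satisfies
$$0\le G_t(d',d)\lesssim e^{-\vartheta t/2}\min\{t^{-1/2},d/t\}\,e^{-(d-d')^2/4t}.\tag{17}$$
We treat the noise terms and the control term of (16) separately.

*Noise terms.* By (12) and (17), their contribution to $v(t,-d)$, for $d\ge1$, has bounded jumps and predictable variation
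$$\lesssim\int_0^\infty e^{-\vartheta t}(d^2+t)\min\{1,t^{-1},d^2t^{-2}\}\,dt\lesssim d^2\Lambda .$$
For $d<1$ the bound for $d=1$ applies.

Their contribution to $r_m\eta$ has kernel $\tilde f_t(d')=\frac12\partial_dG_t(d',0)$. This is $e^{\vartheta((L-d')^2-L^2)/2}$ times the first-passage density to $L$ of a Brownian motion started at $L-d'$ and killed both at $0$ and at the rate above. Hence
$$e^{-Cd'/\sqrt K-Ct/K}\Big(f_t(d')-\sup_{u\le t}f_u(L)\Big)\le\tilde f_t(d')\le e^{-\vartheta t/2}f_t(d').$$
For $d'\ge h$ and $t\le K$, this kernel, with or without smoothing by $\Theta_u$, differs from $e^{-t/K}f_t(d')$ by at most
$$C\big(t^{-1/2}+\sqrt{t/K}\big)\,t^{-1}e^{-cd'^2/t}.$$
For $t>K$, both kernels are $\lesssim t^{-1}e^{-ct/K-cd'^2/t}$. Use (12) for the Brownian part, and integrate over $d'\ge h$ for the jump part, noting that $\int_h^\infty f_t=\varphi_t(h)$. The difference from $\xi_m$ has bounded jumps and bounded predictable variation. So the noise terms contribute $\xi_m+O_*(1)$ to $r_m\eta$.

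*Control term.* Its contribution to $v(t,-d)$ is $-W\beta^\circ$, where $W$ is the Laplace transform of the survival probability $\int G_t(d',d)\,dd'$. That probability decreases in $t$ and is $\lesssim e^{-\vartheta t/2}d/\sqrt t$. Splitting the transform at $t=1/|\omega|$ gives $|W|\lesssim d/|q|$ on the imaginary axis. Lemma 2 and (13) now prove part 1.

The function $W$ solves $\mathcal AW-sW=-1$ with zero boundary values. Multiply this equation by $\phi=\sinh(qz)/\sinh(qL)$ and integrate by parts. Since $|\phi|+|\phi'/q|\lesssim e^{-c|q|d}$,
$$-\tfrac12W_y\big|_{y=0}=\int\phi+\int W\big(\phi/K-\vartheta(z\phi)'\big)=\frac1q\Big(1+O\big(\tfrac1{|q|\sqrt K}\big)\Big).$$
By (13) and (14), the control term contributes $-H_1\xi_m+\alpha_m(H_1-H_2)\xi+O_*(1)$ to $r_m\eta$. Since $(1-H_1)\xi_m=O_*(\sqrt{\log\Lambda})$, part 2 follows.

*Regularity.* On $1-h<y<0$, equation (16) has no noise. There $v_t=\mathcal Av-\beta^\circ(t)$, with $v=0$ at $y=0$, and we extend $v$ and $\beta^\circ$ by zero to negative times. After rescaling space by $h$ and time by $h^2$, the coefficients and their derivatives are uniformly bounded.

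The local boundary estimates for parabolic equations [17] therefore bound $\sup_{-h/2\le y<0}(h^2|v_{yy}|+h^3|v_{ty}|)$ at time $t$. The bound is a constant times the sum of the root mean squares, over $[t-h^2,t]\times[-3h/4,0]$, of $v$ and of finitely many functions $h^{2+2i}\partial_t^i\beta^\circ$. The first is $O_*(h\sqrt\Lambda)$ by part 1. The others are $O_*(h^2\Lambda^{-3})$ by Lemma 2. This proves part 3. ∎

Next we compare the actual errors with this linear approximation. Their smoothed tail count is
$$F(t,y)=\sum_k\Theta(U_k(t),z),$$
where the sum is over the class. The benchmark tail count is
$$F_0(y)=2r_m\int_z^L\!\!\int_{z'}^Le^{\vartheta(u^2-z'^2)}du\,dz'\quad(y<0),\qquad F_0(y)=0\quad(y\ge0).$$
It satisfies $\mathcal AF_0=r_m1_{\{y<0\}}$ and $F_0(-L)=K_m$. Also $0\le F_0(-d)-r_md^2\lesssim d^3/\sqrt K$.

Let $\bar\eta$ be $\eta$ clipped to $[-h/8,h/8]$. Since $h/\sqrt\Lambda=\Lambda^{1/6}$, Markov's inequality gives $\eta-\bar\eta=O_*(\Lambda^{-10})$. Take a smooth $\chi$ with $1_{[-1/4,1/4]}\le\chi\le1_{[-1/2,1/2]}$. Extend $v$ by zero to $y>0$, and define
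$$P=r_m\big[(\bar\eta-y)_+^2-(y^-)^2-2\bar\eta y^-\big]\chi(y/h),\qquad\Phi=F_0+v+P.$$
The bracket equals $0$ for $y\ge|\bar\eta|$ and $\bar\eta^2$ for $y\le-|\bar\eta|$. It moves the edge of the profile from $0$ to $\bar\eta$. Finally, let
$$w=F-\Phi,\qquad x=\max_ky_k,\qquad I=\int_{\bar\eta}^\infty F\,dy .$$

**Lemma 4.** *For a suitable constant $C_0$,*
$$\bar{\mathbb E}\,\mathcal D\lesssim\Lambda^{4/3},\qquad\text{where }\mathcal D=\|w_y\|^2+I+(\bar\eta-x)_+^3 .$$

**Proof:** *Step 1: shape of $\Phi$.* There is a random function $\mathcal E\ge0$, and there are constants $c_1,C_1$ independent of $C_0$, such that
$$c_1(\bar\eta-y)_+^2-\mathcal E\le\Phi\le C_1(\bar\eta-y)_+^2+\mathcal E,\qquad\mathbb E\int\mathcal E\,dy\lesssim\Lambda^{4/3}.\tag{18}$$
For $y\ge0$ we have $\Phi=r_m(\bar\eta-y)_+^2$ exactly. For $0<d\le h/4$, Lemma 3 gives
$$|\Phi-r_m(\bar\eta-y)_+^2|\le\varepsilon_1d^2+2r_m|\eta-\bar\eta|d,\qquad\varepsilon_1=O_*(\Lambda^{-1/6}).\tag{19}$$
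If $d\ge2|\bar\eta|$ and $\varepsilon_1\le r_m/8$, then $\varepsilon_1d^2\le\frac{r_m}2(\bar\eta-y)^2$. Put the remaining errors in $\mathcal E$. Their integral has mean $\lesssim\mathbb E[\varepsilon_1|\eta|^3]+1\lesssim\Lambda^{4/3}$.

For $d>h/4$ we have $d/2\le\bar\eta-y\le3d/2$ and $r_md^2\le F_0+P\lesssim d^2$. Take $\mathcal E=(|v|-r_md^2/2)_+$. Its mean is at most $C_pd^2(\sqrt\Lambda/d)^p$, whose integral over $d>h/4$ is bounded for large $p$. This proves (18).

Since $w=F$ above $\bar\eta^+$, averaging over $[a,2a]$ gives
$$\sup_{|y|\le a}|w|\le I/a+\sqrt{3a}\,\|w_y\|\qquad(a\ge h).\tag{20}$$

*Step 2: equation for $w$.* With $\nu_1(z)=\int_{-\infty}^zu\nu(u)\,du$, differentiation gives
$$(\tfrac12\partial_u^2-\vartheta u\partial_u)\Theta=\mathcal A\Theta+\vartheta\,\partial_z[\nu_1(z-u)+\nu_1(z+u)].$$
Let $\Theta^*=\Theta(L+x,\cdot)$ and $\Theta^0=\Theta(0,\cdot)$. Then
$$dF=\big[\mathcal AF+\partial_ye_0-(r_m+\beta)(\Theta^*-\Theta^0)\big]dt+\sum_k\Theta_u\,dB_k-(\Theta^*-\Theta^0)\,d\tilde N,$$
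where $\|e_0\|\lesssim\vartheta K\lesssim1$.

Let $\delta_0$ be the point mass at $y=0$. Extending $v$ by zero changes its drift to $\mathcal Av-r_m\eta\delta_0-\beta^\circ1_{\{y<0\}}$. Also,
$$P_t-\mathcal AP=-r_m(1_{\{y<\bar\eta\}}-1_{\{y<0\}})+r_m\bar\eta\delta_0+e_1,$$
where $e_1$ is supported in $|y|\le h/2$ and $\int|e_1|\lesssim\eta^2/h+h|\eta\dot\eta|$. Subtracting,
$$\begin{aligned}dw={}&\big[\mathcal Aw-(r_m+\beta)(\Theta^*-1_{\{y<\bar\eta\}})+e_2+e_3\big]dt\\&+\sum_{\rm irregular}\Theta_u\,dB_k-(\Theta^*-\Theta^0-1_{\{y<-h\}})\,d\tilde N,\end{aligned}$$
with
$$e_2=\partial_ye_0+(r_m+\beta)\Theta^0+(\beta^\circ-\beta)1_{\{y<0\}},$$
$$e_3=r_m(\eta-\bar\eta)\delta_0-\beta(1_{\{y<\bar\eta\}}-1_{\{y<0\}})-e_1 .$$
The measure $e_3$ is supported in $|y|\le h/2$. By Lemma 3, its total variation $\mathsf m$ is $O_*(\Lambda/h)$.

We have $w(t,-L)=0$, and $w$ has bounded support whose length has all moments. Itô's formula for the squared norm [18] shows that the drift of $\|w\|^2$ is at most
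$$\begin{aligned}&-\|w_y\|^2-2(r_m+\beta)\int w\,(\Theta^*-1_{\{y<\bar\eta\}})+2\int w\,(e_2+e_3)\\&\qquad+(r_m+\beta)\|\Theta^*-\Theta^0-1_{\{y<-h\}}\|^2+C\,\#\{\text{irregular}\}.\end{aligned}\tag{21}$$

*Step 3: the restoring term.* Because $F=0$ above $x+1$,
$$\int w\,(1_{\{y<x+1\}}-1_{\{y<\bar\eta\}})=I+\int_{x+1}^{\bar\eta}\Phi\ge I+c(\bar\eta-x-1)_+^3-\int\mathcal E,$$
where the integral of $\Phi$ is oriented. This is where we use that the largest error is served.

The functions $\Theta^*$ and $1_{\{y<x+1\}}$ differ only on $[x-1,x+1]$. Since $w=-\Phi$ on $[x+1,x+2]$, (18) gives $|w|\lesssim(\bar\eta-x)_+^2+\int\mathcal E+\|w_y\|$ on $[x-1,x+1]$.

The squared norm in the second line of (21) is at most $|x+h|+C$. Since $I\ge x-1-\bar\eta$, it is at most $I+(\bar\eta-x)_+ +Ch$. The second and fourth terms of (21) therefore sum to at most
$$-(r_m+\beta)I-c(\bar\eta-x)_+^3+C\Big(h+\int\mathcal E+\|w_y\|\Big).$$

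*Step 4: the errors.* Using $w(t,-L)=0$,
$$\Big|\int we_2\Big|\lesssim(1+L^{3/2}|\beta-\beta^\circ|)\,\|w_y\| .$$
For any small $\delta>0$, (20) with $a=h+\mathsf m/\delta$ gives
$$\Big|\int we_3\Big|\le\delta\mathcal D+C_\delta(h\mathsf m^2+\mathsf m^3).$$

To count the irregular processes, let $D$ be the largest depth $d_k\ge h$ of an irregular process, or $D=h$ if there is none. Their number is at most $n^*=\#\{k:d_k\le D\}$. If $D+2\le L$, then $n^*\le\int_{-D-2}^{-D-1}F$. Otherwise $n^*\le K_m\lesssim D^2$. In both cases, by (18) and (20),
$$n^*\le C_2D^2+\int\mathcal E+I/h+C\sqrt D\,\|w_y\|,$$
with $C_2$ independent of $C_0$.

Choose $C_0=2C_2$. Either $D=h$, or $n^*>2C_2D^2$ by the definition of irregularity. In both cases,
$$n^*\lesssim h^2+\int\mathcal E+I/h+\|w_y\|^{4/3}.$$

*Step 5: conclusion.* By Young's inequality, for large $K$ the drift (21) is at most
$$-c\mathcal D+C\Big(h^2+\int\mathcal E+h\mathsf m^2+\mathsf m^3+L^3(\beta-\beta^\circ)^2\Big).$$
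The bracket has mean $\lesssim\Lambda^{4/3}$. Integrate over $[0,T]$, use $\|w(T)\|^2\ge0$, and divide by $T$. ∎

**The cost of one class.** The number of late processes is at most $F(t,-1)$. By (19), $\Phi(t,-1)=r_m(\bar\eta^+)^2+O_*(\sqrt\Lambda)$. Averaging $w$ over $[\bar\eta^+,\bar\eta^++\sqrt\Lambda]$ gives
$$|w(t,-1)|\le I/\sqrt\Lambda+(|\eta|+2\sqrt\Lambda)^{1/2}\|w_y\|,$$
whose average is $O(\Lambda^{11/12})$ by Lemma 4.

For the corrections to the late cost, use
$$\sum_ky_k^+\le I+hF(t,-1),\qquad y^2/K\le K^{-1/4}y+K^{-1}(y/\sqrt K)^6\quad(y>0).$$
With the moment bounds on $Z_k$, these corrections total $O(1)$. The late cost is thus at most $\kappa r_m\bar{\mathbb E}(\eta^+)^2+O(\Lambda^{11/12})$.

For the early cost, $x^-\le\eta^-+(\bar\eta-x)_+$. Under $\bar{\mathbb E}$, the last term has $L^3$ norm $O(\Lambda^{4/9})$. By (15), the early cost is at most $\kappa r_m\bar{\mathbb E}(\eta^-)^2+O(\Lambda^{17/18})$.

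Sum over the classes. Lemma 3 and the identity $\sum_m\kappa_m\alpha_m^2/r_m=1/A$ give
$$\tilde J_T-J_0\le\frac1A\,\bar{\mathbb E}\big[((H_1-H_2)\xi)^2\big]+O(\Lambda^{17/18}).\tag{22}$$

**The variance.** Let $\bar n_m(d)=\bar{\mathbb E}\,\#\{\text{regular }k\text{ in class }m:d_k\le d\}$. Then
$$\bar n_m(d)\le r_md^2+C(\Lambda d+d^3/\sqrt K).$$
For $d\le\Lambda$ or $d\ge L/2$, this follows from (12). In between, it follows from $\bar n_m(d)\le\bar{\mathbb E}F(t,-d-1)$, together with (20) and Lemmas 3 and 4. Integrating by parts, with $2\operatorname{Re}q\ge\sqrt2|q|$,
$$\int|e^{-qu}|^2\,d\bar n_m(u)\le\frac{r_m}{|q|^2}+C\Big(\frac\Lambda{|q|}+\frac1{\sqrt K|q|^3}\Big).$$
The corresponding jump term is at most $(r_m+2/\Lambda)/|q|^2$.

The driving martingales are orthogonal, and $|H_1-H_2|\le|H_1|$. The Itô isometry and Plancherel's theorem give
$$\bar{\mathbb E}\big[((H_1-H_2)\xi)^2\big]\le\frac r{2\pi}\int_{\mathbb R}\frac{|H_1-H_2|^2}{|i\omega+1/K|}\,d\omega+O(1)\le\frac r\pi\log n+O(1).$$
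For $n<K$, the last step uses $|H_1-H_2|\le\min\{1,n\Lambda^6|\omega|,(\Lambda^6|\omega|)^{-1}\}$. For $n=K$, it uses $|H_1|\le\min\{1,1/|\omega|\}$.

Substituting into (22) and applying (2) proves the upper bound, and completes the proof of Theorem 1. ∎

### E. A budget below the service rate

For fixed $\rho<1$, a simpler policy gives a bounded gap. We return to the original units.

**Theorem 2.** *For any $K$ and any process parameters, if $f_{\max}<\mu$, then*
$$J_0\le J^*\le J_0+\frac\rho{1-\rho}\max_m\Big(b_m^2+\frac{\sigma_m^2}{\theta_m}\Big)+\frac1\mu\sum_k\sigma_k^2 .$$

**Proof:** Let process $k$ join a first-come first-served list when $|Z_k|$ reaches $b_k$, and leave at its next reset. At each tick, sample the head of the list, if there is one. The reset rate of process $k$ is at most $1/T_k(b_k)$. The policy is therefore feasible, and the cost accumulated outside the list is at most $J_0$.

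The list is a finite-source queue with exponential service of rate $(1-\epsilon)\mu$ and independent absence times of means $T_k(b_k)$. By the insensitive product form for such queues [19], the ordered list $(k_1,\dots,k_i)$ has stationary probability proportional to $\prod_l[(1-\epsilon)\mu T_{k_l}(b_{k_l})]^{-1}$. Its length $Q$ thus satisfies $\mathbb P(Q=i+1)\le\rho\,\mathbb P(Q=i)$, so $\mathbb EQ\le\rho/(1-\rho)$.

Inside the list, use $Z^2\le b^2+2|Z|(|Z|-b)_+$. Itô's formula for $(|Z|-b)_+^2$ bounds the long-run mean of the second term by $(\sigma^2/\theta)\,\mathbb P(\text{in the list})$. Sum over the processes and apply (2). ∎

**Remark 2.** By (1), $\pi\Gamma$ is a weighted harmonic mean of the $\kappa_m$. Suppose $\rho=1$ and the server is split into $M$ dedicated servers of rates $R_m/(1-\epsilon)$. Theorem 1, applied to each class, gives the same $J_0$ but the coefficient $\sum_m\kappa_m/\pi$ in front of $\log K$. With equal $\kappa_m$, pooling the classes reduces the cost of sharing by a factor of $M$.

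## V. Numerical Results

We evaluate the formulas in (1); no simulation is involved.

Consider identical processes with $\theta=0.5$ and $\sigma^2=1$, as in the symmetric example of [1]. Choose the delivery rate so that $b=1$. Then $T(b)\approx1.1915$ and $R/K\approx0.839$, which give
$$J_0/K\approx0.161,\qquad\kappa\approx0.709,\qquad\Gamma\approx0.226 .$$
For comparison, a signal-independent policy has MSE $1-e^{-a}$ at age $a$. By Jensen's inequality, its MSE per process at this delivery rate is at least $1-(1-e^{-T(b)})/T(b)\approx0.416$. In this example, observing the processes saves an amount linear in $K$, while contention gives back only about $0.226\log K$ at full load.

The constant is simplest for slow mean reversion. As all $\theta_m\to0$, we have $T_m(b)\to b^2/\sigma_m^2$, $g_m(b)\to b^2/3$ and $\lambda_m(b)\to b^4/6\sigma_m^2$. It follows that $K\Gamma/J_0\to4/\pi$. In this limit of the formulas, the second-order term at full load is a fraction $4\log K/(\pi K)$ of $J_0$, whatever the volatilities and the erasure probability.
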